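# Preference-based Reinforcement Learning with Tight Misspecification Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu et al. (2020) gave finite-time guarantees for Preference-based Reinforcement Learning (PbRL) under two conditions: preferences between policies follow their value gap exactly, and partial trajectories can be compared. They left open the case where the first condition holds with an error $\eta$. We determine how much this error must be amplified in a tabular MDP with $S$ states, $A$ actions and horizon $H$. With polynomially many comparisons of partial trajectories, the factor is $\min\{H,\sqrt{SA}\}$. With complete trajectories only, it is $\min\{\sqrt{HS},\sqrt{SA}\}$. Both are tight up to logarithmic factors when $H\ge S^{\Omega(1)}$, and up to $S^{o(1)}$ when $H/\log S\to\infty$. In particular, an error of $S^{-0.4}$, which barely affects policy search with partial trajectories, can force every learner restricted to complete trajectories to use $\exp(S^{\Omega(1)})$ comparisons, even with two actions and known transitions.

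## 1 Introduction

In PbRL, an agent never observes rewards. It shows pairs of trajectories to a labeler and learns which one is preferred. Any guarantee therefore rests on an assumption that ties the answers to the hidden reward, and a real labeler will meet that assumption only approximately.

Xu, Wang, Yang, Singh and Dubrawski [1] introduced an assumption that needs no link function. It constrains only averages: a better policy beats a worse one by a margin at least proportional to the value gap. Their algorithms PPS and PEPS then find a near-optimal policy by comparing *partial* trajectories, which start at the state being optimized. They list the case where the assumption holds with some error as future work. Much of the later theory compares only *complete* trajectories [3, 4]. This leads to our question:

<p align="center"><b>How much error in the preferences can PbRL tolerate, and does the answer depend on access to partial trajectories?</b></p>

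One might expect partial trajectories to save only powers of $H$. This is what happens when exact per-step rewards are replaced by their sum in a tabular MDP [8]. A lower bound that grows with $S$ also faces an obstacle. The labeler must be accurate on average for every policy, but it is never told the policy, and a trajectory shows only $H$ of the policy's $S$ decisions.

**Our Contributions.** We answer both parts of the question.

- We show that the exact assumption of [1], when imposed on randomized policies, forces preferences to be linear in the value gap (Proposition 1). This motivates allowing an error $\eta$.
- With partial trajectories, we show that the policy search of [1] loses $2H\eta$. No polynomial-budget algorithm improves this by more than logarithmic factors when $H\le\sqrt{SA}$ (Theorems 2 and 3).
- Our main result is that with complete trajectories the loss is at least $\sqrt{S\min\{H,A\}}\,\eta$, up to lower-order factors (Theorem 4). The construction makes a single trajectory reveal whether the policy behind it could be good.
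- We give matching upper bounds that use complete trajectories and no simulator (Theorem 6 and Proposition 7).

**Related Work.** Most analyses of PbRL assume a correctly specified preference model [2, 3, 4, 5]. Zhang and Ying [6] allow a policy-level threshold below which preferences are unreliable, and prove convergence to an approximately stationary policy. Shi et al. [7] bound regret when the deviations on the queried pairs have a cumulative budget. Our error is a fixed property of the labeler and is bounded only on average under each policy.

Outcome feedback is nearly as informative as per-step feedback in tabular MDPs [8] and under coverage [9]. An exponential separation is known with function approximation [10]. Li et al. [11] compare imperfect process rewards with outcome feedback. Our separation is tabular and uses the same labeler for both protocols.

For misspecified linear bandits in dimension $d$, the amplification is about $\sqrt d$ [12, 13]. Those lower bounds choose the features freely and let the error depend on the arm. In our problem the arm is the policy, which the labeler cannot see. The closest result to Theorem 3 is the $\tilde\Omega(H)$ amplification for misspecified $Q$-functions in [14]. Answering as a null oracle unless a query is unusually correlated with a planted solution is a standard device, used for example in [15]. To our knowledge, the MDP of Section 4.1 and the resulting separation are new.

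## 2 Problem Setup

**MDP Formulation.** We use the model of [1]. There are $A\ge2$ actions and $S$ states in total, split into disjoint layers $\mathcal S_0=\{s_0\},\dots,\mathcal S_{H-1}$. Transitions lead from each layer to the next. The hidden reward satisfies $r(s,a)\in[0,1]$, and the optimal value satisfies $v^*(s)\le1$ at every state. Policies are deterministic and Markov unless stated otherwise. We write $v^\pi$ and $Q^\pi$ for the value functions of $\pi$, $d^\pi(s)$ for the probability that $\pi$ visits $s$, and $r(\tau)$ for the total reward of a trajectory.

**Partial and Complete Trajectories.** A partial trajectory runs from some step $h$ to the end of the episode. It is complete if $h=0$. A comparison of two trajectories with the same starting step returns $\tau\succ\tau'$ with probability $1/2+\phi(\tau,\tau')$, independently of the past, where $\phi(\tau,\tau')=-\phi(\tau',\tau)$. Let $\phi_s(\pi,\pi')$ be the mean of $\phi$ over independent rollouts of $\pi$ and $\pi'$ from $s$.

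**Loss and budget.** The *loss* of an algorithm with output $\hat\pi$ is $v^*(s_0)-\mathbb E\,v^{\hat\pi}(s_0)$. Our lower bounds limit only the number $N\ge1$ of comparisons. The algorithm may be adaptive and randomized, may know the transitions, and may submit any feasible trajectories without sampling them. Our upper bounds use only episodes started at $s_0$, with unknown transitions.

### 2.1 Preference Probabilities

The assumption in [1] is that $\phi_s(\pi,\pi')\ge C_0(v^\pi(s)-v^{\pi'}(s))$ whenever the value gap is positive. It was proposed as a generalization of the linear link of [2]. If randomized policies are included, very little of that generality remains. Call a state *relevant* if $v^\pi(s_0)$ depends on the action distribution used there.

**Proposition 1.** *Suppose that $v^\pi(s_0)>v^{\pi'}(s_0)$ implies $\phi_{s_0}(\pi,\pi')\ge0$ for all randomized Markov policies. Fix the action distributions at the irrelevant states. Then there is a constant $\lambda$ such that $\phi_{s_0}(\pi,\pi')=\lambda\,(v^\pi(s_0)-v^{\pi'}(s_0))$ for all randomized Markov policies that use these distributions.*

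This is an MDP analogue of the uniqueness of expected-utility representations. It suggests studying the following relaxation.

**Assumption 1.** *There are $C_0>0$ and $\eta\ge0$ such that, for every state $s$ and all policies with $v^\pi(s)\ge v^{\pi'}(s)$,*
$$\phi_s(\pi,\pi')\ \ge\ C_0\big(v^\pi(s)-v^{\pi'}(s)-\eta\big).$$

At $\eta=0$ this is the assumption of [1], together with the convention that policies of equal value are equally preferred. As an example, take the logistic link with temperature $c$ and returns in $[0,1]$. The inequality $|\tanh z-z|\le|z|^3/3$ gives Assumption 1 with $C_0=1/(4c)$ and $\eta=1/(12c^2)$.

An *$\eta$-instance* is an MDP with parameters $S,A,H$ and a labeler satisfying Assumption 1 with $C_0=1/2$. In the upper bounds, "polynomial" means polynomial in $S,A,1/C_0$ and $1/\varepsilon$. None of the algorithms needs to know $\eta$.

## 3 PbRL with Partial Trajectories

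The policy search of [1] works backward through the layers. At each state it runs a dueling bandit algorithm over the actions, each followed by the policy already fixed for later layers. With a round-robin tournament as the dueling algorithm, each layer costs about $2\eta$.

**Theorem 2.** *Under Assumption 1, for every $\varepsilon>0$, this policy search achieves loss at most $2H\eta+\varepsilon$ with polynomially many episodes and comparisons of partial trajectories.*

The accumulation over layers cannot be avoided.

**Theorem 3.** *Let $H\ge8$ and $S\ge2H$. Every algorithm that makes at most $N$ comparisons of partial trajectories has, on some $\eta$-instance, loss at least*
$$\frac13\min\left\{1,\ \frac{\min\{H/\log_2H,\ \sqrt{SA}\}}{6\log_2(64N)}\,\eta\right\}.$$

The hard instance is a chain of decisions, each with one rewarding option. The labeler ignores the rewards unless more than about $\log_2N$ of them are collected. This is the case $L=0$ of the next construction.

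## 4 PbRL with Complete Trajectories

We present the main lower bound in Section 4.1 and the matching algorithms in Section 4.2. Section 4.3 compares the two protocols.

### 4.1 The Nested-Rooms Lower Bound

Fix an integer $L\ge0$, powers of two $b,M\ge2$, an integer threshold $k$, and a payment $\Delta\le1/M$.

**Transitions.** The MDP is a tree of *rooms* with levels $1,\dots,L+1$. Each room is a sequence of *stations*, and the agent selects one *option* at every station it visits. The episode starts at the first station of the single room of level 1.

- A room of level $\ell\le L$ has $b$ stations with $b$ options each. It has one child room for each pair $(i,y)$ of a station and an option. After selecting $y$ at station $i$, the agent exits to child $(i,y)$ with probability $1/(b-i+1)$. Otherwise it moves to station $i+1$. The exit station is thus uniform on $\{1,\dots,b\}$ under every policy.
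- A room of level $L+1$ has $M$ stations with $M$ options each. The agent visits all of them and then enters a common line of zero-reward sink states.

Appendix A.2 implements the stations with any $A\ge2$ actions.

**Rewards.** Every station has one secret option, and selecting it is a *right move*. A room is *good* if every exit on the way to it corresponds to a right move. A right move in a good room of level $L+1$ pays $\Delta$. All other rewards are zero, so $v^*(s_0)=M\Delta$.

**Labeler.** Let $\phi(\tau,\tau')=(u(\tau)-u(\tau'))/2$, where for a complete trajectory
$$u(\tau)=r(\tau)\cdot\mathbf 1\{\tau\text{ contains more than }k\text{ right moves}\}.\tag{1}$$
On trajectories that start after step 0, we set $u=r$ if $L\ge1$, and we use (1) again if $L=0$.

An option selected at a station where the agent does not exit has no effect on the outcome, but it appears in the trajectory. The agent cannot predict its exit, so a policy that often reaches good rooms must make many such right moves. The labeler can therefore ignore trajectories with few right moves at little cost under *any* policy. A learner that does not know the secret, however, needs about $2^k$ attempts to produce any other kind of trajectory. Each level multiplies the number of states by $b^2$ and the amplification by nearly $b$, while adding only $b\log_2 b$ steps.

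**Theorem 4.** *Let $H\ge2\log_2S$ and $S\ge2H$. Let $L$ be the least positive integer with $S^{1/(2L)}\log_2S\le H$. Every algorithm that makes at most $N$ comparisons of complete trajectories has, on some $\eta$-instance, loss at least*
$$\frac13\min\left\{1,\ \frac{\sqrt{S\min\{H,A\}}}{\Lambda}\,\eta\right\},\qquad \Lambda=2\left(24+\frac{6\log_2N}{L}\right)^{L+1}.$$

If $H\ge S^\alpha$, then $L\le\lceil1/\alpha\rceil$ for large $S$. If $H/\log S\to\infty$, then $L=o(\log S)$. Substituting these values gives the following.

**Corollary 5.** *In Theorem 4, as $S\to\infty$:*

*(i) If $H\ge S^\alpha$ for a fixed $\alpha>0$, then $\Lambda=O\big((\log 2N)^{\lceil1/\alpha\rceil+1}\big)$. Improving on the factor $\sqrt{S\min\{H,A\}}$ by a fixed power of $S$ therefore requires $\exp(S^{\Omega(1)})$ comparisons.*

*(ii) If $H/\log S\to\infty$ and $N\le S^{O(1)}$, then $\Lambda=S^{o(1)}$.*

### 4.2 Maximin Policy Search

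With complete trajectories, we control errors only on average under a roll-in policy. We therefore compute a short list of roll-ins for each layer and look for one decision rule that does well under all of them. The method combines the backward search of [16, 1] with a maximin rule as in [17].

Let $X_h$ be the set of randomized decision rules on layer $h$, viewed as vectors indexed by $(s,a)$. Fix a roll-in $\rho$ and a continuation $\hat\pi$. Run two independent episodes that follow $\rho$ before step $h$, act uniformly at step $h$, and follow $\hat\pi$ afterward. Let $Y=1/2$ if the first is preferred and $Y=-1/2$ otherwise. Define
$$B_\rho[(s,a),(s',a')]=A^2\,\mathbb E\big[Y\cdot\mathbf 1\{(s_h,a_h,s_h',a_h')=(s,a,s',a')\}\big].$$

> **Algorithm 1: Maximin Policy Search**
>
> 1. Estimate the transitions by reward-free exploration (Lemma 11).
> 2. For $h=H-1,\dots,0$:
>    - Compute the list $\mathcal R_h$ of Lemma 10 in the estimated MDP.
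>    - For each $\rho\in\mathcal R_h$, estimate $B_\rho$ by a sample mean $\hat B_\rho$.
>    - Find $\hat x\in X_h$ maximizing $\min_{\rho\in\mathcal R_h}\min_{y\in X_h}x^\top\hat B_\rho y$.
>    - For each $s\in\mathcal S_h$, draw $\hat\pi(s)$ from $\hat x(s,\cdot)$ and keep it fixed.
> 3. Return $\hat\pi$.

**Theorem 6.** *Suppose Assumption 1 holds at $s_0$. For every $\varepsilon>0$, Algorithm 1 achieves loss at most $4\sqrt{HS}\,\eta+\varepsilon$ in polynomial time, with polynomially many episodes and comparisons of complete trajectories.*

For $A<H$, the matching bound uses only the linearity of values in the occupancy measure. It combines imprecise sorting [18] with elimination in the style of [19]. We include it to cover all parameter ranges.

**Proposition 7.** *Suppose Assumption 1 holds at $s_0$. For every $\varepsilon>0$, loss at most $8\sqrt{SA}\,\eta+\varepsilon$ is achievable with polynomially many episodes and comparisons of complete trajectories. The running time may be exponential.*

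Taking $\varepsilon=\eta$ in the upper bounds gives the tight rates.

**Corollary 8.** *Fix $\alpha,t>0$. Let $S^\alpha\le H\le S/2$, $2\le A\le S^t$ and $\eta\ge S^{-t}$. For any sufficiently large polynomial budget in $S$, the minimax loss over $\eta$-instances is as follows, up to powers of $\log S$.*

| Comparisons allowed | Minimax loss |
|---|---|
| Partial trajectories | $\min\{1,\ H\eta,\ \sqrt{SA}\,\eta\}$ |
| Complete trajectories only | $\min\{1,\ \sqrt{HS}\,\eta,\ \sqrt{SA}\,\eta\}$ |

### 4.3 Discussion

**Comparing the two protocols.** At $\eta=0$, Theorem 6 shows that partial trajectories are unnecessary for polynomial sample complexity. Now take $A=2$, $H=\lceil S^{0.1}\rceil$ and $\eta=S^{-0.4}$, with $S$ large. Theorem 2 gives loss $O(S^{-0.3})$ with a polynomial budget. In Theorem 4 we have $L=6$, so every algorithm that makes at most $2^{S^{0.01}}$ comparisons of complete trajectories has worst-case loss at least $1/3$.

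**Stronger assumptions.** The hard labeler satisfies much more than Assumption 1. It applies a known linear link to a fixed utility. It also satisfies the two-sided bound $|2\phi_s(\pi,\pi')-(v^\pi(s)-v^{\pi'}(s))|\le\eta$ for all randomized, history-dependent policies.

**Scope.** The hard utility is close to the return on average under every policy, but not on every trajectory. Theorem 4 makes no claim about labelers whose answers depend only on the two returns, such as an exact logistic model.

## 5 Conclusion

We determined how far the guarantees of [1] extend when their preference assumption holds with error. The factor $H$ paid by their policy search is essentially optimal when $H\le\sqrt{SA}$. Giving up partial trajectories raises the factor to $\sqrt{S\min\{H,A\}}$. Open questions include (i) the exact dependence on $\log N$, (ii) horizons $H=O(\log S)$, and (iii) the smallest polynomial budget that reaches these losses, which we have not tried to optimize.

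## Broader Impact Discussion

This work is theoretical. It shows that a labeler can be accurate on average under every policy and still give almost no usable signal on whole episodes. Audits of feedback quality may need to examine which trajectories the errors fall on.

## A Proofs

### A.1 Proof of Proposition 1

If no state is relevant, only one policy remains and both sides are zero. Otherwise, describe $\pi$ by a block $x_s$ of $A-1$ free probabilities at each relevant state, and describe $\pi'$ by blocks $y_s$. A trajectory visits each state at most once. Hence $F(x,y)=\phi_{s_0}(\pi,\pi')$ and $G(x,y)=v^\pi(s_0)-v^{\pi'}(s_0)$ are polynomials of degree at most one in each block. By relevance, $G$ has degree exactly one in each block.

We first show that $G$ is irreducible. Suppose $G=G_1G_2$ with both factors nonconstant. Degrees in a block add, so the factors involve disjoint blocks. Both $x$-variables and $y$-variables occur in $G$, so some $x$-variable and some $y$-variable lie in different factors. The mixed derivative of $G$ in these two variables is then a product of nonzero polynomials. This is impossible, because $G$ is a function of $x$ minus a function of $y$.

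Next choose an $x$-variable $z$ that occurs in $G$. Write $G=\alpha z+\beta$ and $F=\alpha'z+\beta'$, with coefficients free of $z$. Pick an interior point $(x,x)$ at which $\alpha\ne0$. There $G=0$. For all nearby values of the other variables, $G$ changes sign at the interior point $z=-\beta/\alpha$. By the hypothesis and antisymmetry, $F$ vanishes at that point.

So $\alpha\beta'=\alpha'\beta$ on an open set, and hence identically. This gives $\alpha F=\alpha'G$. The irreducible polynomial $G$ cannot divide $\alpha$, which is nonzero and free of $z$, so it divides $F$. The quotient has degree zero in every block and is therefore a constant. ∎

### A.2 Proofs of Theorems 3 and 4

We first implement a station with $m\ge2$ options, where $m$ is a power of two. If $m\le A$, one state suffices. Otherwise, let $A_0$ be the largest power of two not exceeding $A$. Use a deterministic binary tree with $m/A_0$ leaves, each offering $A_0$ of the options as actions. This takes at most $\min\{m,4m/A\}$ states and $\log_2m$ steps. In both cases, surplus actions duplicate existing ones, and the last state-action pair identifies the option.

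Each station state can occur at only one time step, so the MDP is layered. The sink line has one state in each layer after the first. We add unreachable zero-reward states to the last layer to bring the total to exactly $S$. The transitions do not depend on the secret.

**Lemma 9.** *In the construction of Section 4.1, set*
$$k=2(L+1)+\lceil\log_2(8N)\rceil,\qquad \Gamma=Mb^L\Big/\binom{k}{L+1},\qquad M\Delta=\min\{1,\Gamma\eta\}.$$
*Then every secret gives an $\eta$-instance. Every algorithm that makes at most $N$ comparisons of complete trajectories has loss at least $M\Delta/3$ for some secret. If $L=0$, the same holds for partial trajectories.*

*Proof.* **Step 1: the labeler is accurate under every policy.** Fix the secret. We claim that every history-dependent policy started at $s_0$ satisfies
$$0\le\mathbb E[r(\tau)-u(\tau)]\le\Delta\,b^{-L}\binom{k}{L+1}\le\eta.\tag{2}$$
The first inequality is clear, and the last follows from the choice of $\Delta$. For the middle one, condition on the policy's internal randomness, so that the policy is deterministic. The trajectory is then determined by its exit stations $(i_1,\dots,i_L)$, which are uniform over $b^L$ possibilities.

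Call $(i_1,\dots,i_L,i_{L+1})$ an *ignored payment* if the corresponding trajectory is paid at station $i_{L+1}$ of its last room and has at most $k$ right moves. The expectation in (2) equals $\Delta b^{-L}$ times the number of ignored payments.

For an ignored payment, the moves at stations $i_1,\dots,i_{L+1}$ of the successive rooms are all right. Let
$$1\le n_1<\dots<n_{L+1}\le k$$
be their ranks among the right moves of the trajectory, and put $n_0=0$. These ranks determine the payment. Indeed, once $i_1,\dots,i_{\ell-1}$ are known, so is the sequence of options that the policy selects for as long as it stays in its level-$\ell$ room. Then $i_\ell$ is the position of the $(n_\ell-n_{\ell-1})$-th right move in that sequence. Hence there are at most $\binom k{L+1}$ ignored payments, which proves (2).

From any other starting state, $r-u=0$ if $L\ge1$, and $0\le r-u\le k\Delta\le\eta$ if $L=0$. Thus $\mathbb E\,u\in[v^\pi(s)-\eta,\,v^\pi(s)]$ for every policy $\pi$ and starting state $s$. It follows that $|2\phi_s(\pi,\pi')-(v^\pi(s)-v^{\pi'}(s))|\le\eta$, which implies Assumption 1 with $C_0=1/2$.

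**Step 2: the comparisons are uninformative.** Draw the secret options independently and uniformly. A fixed feasible trajectory visits at most $Lb$ stations with $b$ options and at most $M$ stations with $M$ options. Its number $Z$ of right moves is therefore a sum of independent indicators with total mean at most $L+1$. By Markov's inequality,
$$\Pr[Z>k]\le2^{-k-1}\,\mathbb E\,2^Z\le2^{-k-1}e^{L+1}\le\frac1{16N}.$$

Consider the *null run*, in which fair coins answer all comparisons. Its submitted trajectories and its output $\pi_0$ are independent of the secret. By a union bound over at most $2N$ trajectories, with probability at least $7/8$ none has more than $k$ right moves.

Couple the real run to the null run by sharing the algorithm's randomness, the transition randomness, and the uniform variables that generate the answers. On the event above, $u=0$ on every submitted trajectory, so the two runs coincide by induction on the comparisons. When $L=0$, rule (1) also governs partial trajectories, so the argument covers them.

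**Step 3: the output is poor.** The trajectory of $\pi_0$ is independent of the secret. Each of its $M$ possible payments needs $L+1$ specified right moves and so has probability $b^{-L}/M$. Thus $\mathbb E\,v^{\pi_0}(s_0)=\Delta b^{-L}\le M\Delta/2$. The real output has expected value at most $M\Delta/2+M\Delta/8$. The loss, averaged over secrets, is therefore at least $3M\Delta/8$. ∎

*Proof of Theorem 3.* Take $L=0$, and let $M$ be the largest power of two not exceeding $\min\{H/\log_2H,\sqrt{SA/8}\}$. Since $H\ge8$ and $SA\ge32$, we have $M\ge2$. The stations take at most $M\log_2M\le H$ steps and $M\max\{1,4M/A\}\le S/2$ states. The sink line takes at most $H\le S/2$ states. Finally, $M\ge\frac16\min\{H/\log_2H,\sqrt{SA}\}$ and $k\le\log_2(64N)$. Apply Lemma 9 with $\Gamma=M/k$. ∎

*Proof of Theorem 4.* The hypotheses imply $H\ge8$. Let $M$ be the largest power of two not exceeding $\min\{A,H/2\}$. Then $M\ge2$, $M\ge\min\{H,A\}/4$ and $4M\le S$. Let $b$ be the largest power of two not exceeding $(S/(4M))^{1/(2L)}$.

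Suppose first that $b\ge2$. Since $M\le A$, each station of level $L+1$ is a single state. The number of states is at most
$$\sum_{\ell=1}^Lb^{2\ell}+Mb^{2L}+H\le2Mb^{2L}+H\le S.$$
The number of steps spent in rooms is at most
$$Lb\log_2b+M\le\tfrac12S^{1/(2L)}\log_2S+\tfrac12H\le H.$$
So Lemma 9 applies with $\Gamma=Mb^L/\binom k{L+1}$.

If $b=1$, use only the last room. Lemma 9 then gives a factor of at least $M/k\ge Mb^L/\binom k{L+1}$, with $k$ as in the first case.

In both cases,
$$Mb^L\ge\frac{\sqrt{SM}}{2^{L+1}}\ge\frac{\sqrt{S\min\{H,A\}}}{2^{L+2}},\qquad \binom k{L+1}\le\Big(\frac{ek}{L+1}\Big)^{L+1}\le\Big(12+\frac{3\log_2N}{L}\Big)^{L+1}.$$
The last step uses $k\le2(L+1)+4+\log_2N$ and $L\ge1$. The ratio of the two bounds is $\sqrt{S\min\{H,A\}}/\Lambda$. ∎

### A.3 Proof of Theorem 2

The following conventions apply to the remaining proofs. Let $\xi\in(0,1/2)$ be a small parameter. Let $\hat d^\pi$ denote visiting probabilities in the model of Lemma 11.

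A *match* between two policies from a state compares an odd number $m$ of independent pairs of rollouts and takes the majority. By Assumption 1 and Hoeffding's inequality, a policy that is better by more than $\eta+\xi$ loses with probability at most $\exp(-2mC_0^2\xi^2)$. We play polynomially many matches. So a polynomial $m$ ensures that, with probability at least $1-\xi$, no such upset occurs.

Now process the layers backward. If $\max_\rho\hat d^\rho(s)\ge2\xi$, the maximizing policy reaches $s$ with probability at least $\xi$. Polynomially many episodes then supply the required rollouts from all such states, except with probability $\xi$. At each of these states, play a round robin among the actions, each followed by $\hat\pi$, and keep an action with the most wins. By Lemma 13,
$$\max_aQ^{\hat\pi}(s,a)-v^{\hat\pi}(s)\le2(\eta+\xi).$$
Every other state has $d^{\pi^*}(s)\le3\xi$, and we choose its action arbitrarily. Lemma 12 bounds the loss by $2H(\eta+\xi)+3S\xi+3\xi$, where the last term covers the failure events. Take $\xi=\varepsilon/(8S)$. ∎

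### A.4 Proof of Theorem 6

The next lemma adds the single-state maximizers to a log-barrier design of the kind used in [20]. Inner products in this subsection are over layer $h$.

**Lemma 10.** *Given the estimated MDP, one can compute in polynomial time a list $\mathcal R_h$ of at most $2|\mathcal S_h|^2$ policies such that, for every policy $\pi$ and every $g:\mathcal S_h\to[0,\infty)$,*
$$\langle\hat d^\pi,g\rangle\le2\sqrt{|\mathcal S_h|}\,\max_{\rho\in\mathcal R_h}\langle\hat d^\rho,g\rangle.$$

*Proof.* Consider only the $n$ states of the layer that are reachable in the estimated MDP. Start the list with a maximizer of $\hat d^\rho(s)$ for each of them. Let $\nu$ be the average of $\hat d^\rho$ over the current list. While some $\rho$ has $\sum_s\hat d^\rho(s)/\nu(s)>4n$, append it. Dynamic programming finds such a policy if one exists.

After $t$ additions, put $w_t=(n+t)\nu$. Every policy satisfies $\hat d^\rho\le w_0\le w_t$, so $w_t\le(1+t)w_0$. Since $\log(1+z)\ge z/2$ on $[0,1]$, the next addition increases $\sum_s\log w_t(s)$ by at least $2n/(n+t)$. After $T$ additions,
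$$2n\log(1+T/n)\le n\log(1+T),$$
which forces $T\le n^2$.

For the final list, let $\mu=\max_{\rho\in\mathcal R_h}\langle\hat d^\rho,g\rangle$. The initial policies ensure $\hat d^\pi(s)g(s)\le\mu$ for every $s$. Also $\langle\nu,g\rangle\le\mu$. By Cauchy–Schwarz,
$$\langle\hat d^\pi,g\rangle\le\sqrt\mu\sum_s\sqrt{\hat d^\pi(s)g(s)}\le\sqrt\mu\,\Big(\sum_s\frac{\hat d^\pi(s)}{\nu(s)}\Big)^{1/2}\langle\nu,g\rangle^{1/2}\le2\sqrt n\,\mu.\qquad∎$$

*Proof of Theorem 6.* Fix $h$ and condition on the decisions already drawn for later layers. They determine $Q=Q^{\hat\pi}$ on layer $h$. For $x\in X_h$, define
$$g_x(s)=\max_aQ(s,a)-\sum_ax(s,a)Q(s,a)\in[0,1].$$
Let $\sigma\in X_h$ be a deterministic rule that is greedy for $Q$.

The matrix $B_\rho$ is antisymmetric. For deterministic $x$, the number $\sigma^\top B_\rho x$ is the preference between two policies that share the roll-in $\rho$ and the continuation $\hat\pi$, and use $\sigma$ and $x$ at step $h$. Their value gap is $\langle d^\rho,g_x\rangle\ge0$. Assumption 1 gives
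$$\sigma^\top B_\rho x\ge C_0\big(\langle d^\rho,g_x\rangle-\eta\big).\tag{3}$$
Both sides are affine in $x$, so (3) holds on all of $X_h$.

With probability at least $1-\xi$, polynomially many samples estimate all entries of all the matrices to within $C_0\xi/S^2$. Then $|x^\top(\hat B_\rho-B_\rho)y|\le C_0\xi$ for all $x,y\in X_h$. By (3), the rule $\sigma$ has maximin objective at least $-C_0(\eta+\xi)$, and hence so does $\hat x$. Taking $y=\sigma$ and using antisymmetry gives $\sigma^\top B_\rho\hat x\le C_0(\eta+2\xi)$. Applying (3) again,
$$\langle d^\rho,g_{\hat x}\rangle\le2\eta+2\xi\qquad\text{for all }\rho\in\mathcal R_h.$$
Lemmas 10 and 11 now yield
$$\langle d^{\pi^*},g_{\hat x}\rangle\le2\sqrt{|\mathcal S_h|}\,(2\eta+3\xi)+\xi.$$
This bound fails with probability at most $2\xi$, and its left side never exceeds one.

The deterministic rule drawn from $\hat x$ has conditional expected gap $g_{\hat x}$. Sum over layers using Lemma 12 and $\sum_h\sqrt{|\mathcal S_h|}\le\sqrt{HS}\le S$. The loss is at most $4\sqrt{HS}\,\eta+9S\xi$. Take $\xi=\varepsilon/(9S)$.

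The minimum over $y$ separates across states, so the maximin problem is a linear program of polynomial size. ∎

### A.5 Proof of Proposition 7

Let $x_\pi\in\mathbb R^{SA}$ be the state-action occupancy of $\pi$ in the estimated MDP. Put $\hat v(\pi)=\langle x_\pi,r\rangle$ and $\kappa=\eta+3\xi$. On the event of Lemma 11, and in the absence of upsets, every match with a $\hat v$-gap above $\kappa$ is won by the better policy.

**Trials.** A *trial* on a set $U$ of policies draws $K$ of them independently and uniformly. It plays a round robin and sorts them by increasing number of wins, breaking ties at random. It returns $W=x_\pi-x_{\pi'}$, where $\pi$ is the first policy drawn and $\pi'$ is its cyclic successor in the sorted list.

Suppose there are no upsets. By Lemma 13, every entry of the list has $\hat v$ within $2\kappa$ of the running maximum. So consecutive entries never drop by more than $2\kappa$. A rise of more than $3\kappa$ raises the running maximum by more than $\kappa$, which can happen at most $2/\kappa\le1/\xi$ times. By symmetry, the position of the first draw is uniform given the sorted list and its match results. Counting the wrap-around position, the probability that there is no upset and yet $|\langle W,r\rangle|>3\kappa$ is at most $2/(\xi K)$.

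**Elimination.** Start with $U$ equal to the set of all $A^S$ policies. In each round, run $n=4SA$ independent trials to get $W_1,\dots,W_n$. Draw $K-1$ further uniform policies from $U$, called *centers*. Delete every $\pi$ for which $x_\pi-x_{\pi'}=\sum_ic_iW_i$ for some center $\pi'$ and some $c$ with $\|c\|_2\le1$.

We claim that a uniform $\pi\in U$ is deleted with probability at least $1/2$. For the analysis, run one more trial with $\pi$ as first draw and the centers as the other draws, and call its output $W_{n+1}$. The vectors $W_1,\dots,W_{n+1}$ are independent and identically distributed.

Let $P$ be the orthogonal projection onto $\{c\in\mathbb R^{n+1}:\sum_ic_iW_i=0\}$, and let $p$ be its last diagonal entry. Since $\operatorname{tr}(I-P)\le SA$, symmetry gives $\mathbb E[1-p]\le1/4$. Hence $p\ge1/2$ with probability at least $1/2$. The last column of $P$ is a linear relation with last entry $p$ and squared norm $p$. When $p\ge1/2$, it expresses $W_{n+1}$ through the other vectors with $\|c\|_2^2=1/p-1\le1$. This proves the claim.

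**Output.** Run $T=\lceil S\log_2A+\log_2(1/\xi)\rceil$ rounds with $K=\lceil2nT/\xi^2\rceil$, stopping if $U$ becomes empty. Return a round-robin winner among all the centers.

Except with probability $4\xi$, the model is accurate, there is no upset, $U$ ends empty, and every trial has $|\langle W,r\rangle|\le3\kappa$. In that case $\pi^*$ was deleted, so some center has $\hat v$ within $3\kappa\sqrt n=6\sqrt{SA}\,\kappa$ of $\hat v(\pi^*)$. By Lemma 13, the loss is at most
$$(6\sqrt{SA}+2)\kappa+6\xi\le8\sqrt{SA}\,\eta+30\sqrt{SA}\,\xi.$$
Take $\xi=\varepsilon/(30\sqrt{SA})$. ∎

## B Auxiliary Lemmas

**Lemma 11** ([21], Theorem 3.3 and Lemma 3.6). *Using $\mathrm{poly}(S,A,H,1/\xi)$ episodes and time, and no rewards, one can compute a transition model with the following property. With probability at least $1-\xi$, simultaneously for all policies and all reward functions with values in $[0,1]$, the values at $s_0$ under the true and estimated transitions differ by at most $\xi$.*

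**Lemma 12** (performance difference, [22]). *Every policy $\pi$ satisfies*
$$v^*(s_0)-v^\pi(s_0)\le\sum_sd^{\pi^*}(s)\Big(\max_aQ^\pi(s,a)-v^\pi(s)\Big).$$

**Lemma 13** (see [18]). *Consider a round robin in which the item of higher value wins whenever the gap exceeds $\kappa$. If $v(x)>v(y)+2\kappa$, then $x$ has strictly more wins than $y$.*

*Proof.* Any item $z$ beaten by $y$ has $v(z)\le v(y)+\kappa<v(x)-\kappa$, so $x$ also beats it. In addition, $x$ beats $y$. ∎
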